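\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{alg}[definition]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{Solving unbounded convex projections in few rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
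\maketitle

\begin{abstract}
We study how the number of scalarizations needed for a possibly unbounded convex projection in $\R^a$, $a\ge3$, depends on the number of parallel rounds. Given a feasible point and a solver that returns valid cuts for all safely bounded norm-penalized weighted sums, two rounds produce a finite $(\epsilon,\delta)$-solution of every problem. For small $\delta$, deterministic algorithms cannot do this in one round, and with the three standard scalarizations they need at least $a-1$ rounds. Approximating the recession cone in $k$ deterministic rounds takes $\Theta(\delta^{-e_k})$ scalarizations in the worst case, where $e_k=\frac{a-2}{2(1-(2/a)^k)}$. The lower bound allows arbitrary convex programs over the image set, accessed as a black box. Randomization does not change this order for $k\le3$. For $a\ge4$, however, four randomized rounds attain in expectation the order $\delta^{-(a-2)/2}$ of unlimited adaptivity. Deterministic algorithms need $\log_{a/2}\log(1/\delta)-O(1)$ rounds to attain it.
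\end{abstract}

\section{Introduction}

This paper is about the number of consecutive steps needed to solve a convex projection that may be unbounded. Such projections occur as the stages of set-valued dynamic programming, see~\cite{KR23} and the references there. They are solved through scalar convex programs, and programs whose parameters are already known can be solved simultaneously. Parallel running time therefore depends on the number of \emph{rounds}, and total work on the number of programs.

The task is to approximate the closure $\cA\subseteq\R^a$ of a linear image of a convex set. The polyhedral case is treated in~\cite{LW16} and the bounded convex case in~\cite{KR22}. For the general case, Kov\'a\v{c}ov\'a and Rudloff~\cite{KR23}, building on~\cite{W23,D22}, introduce finite $(\epsilon,\delta)$-solutions, in which $\delta$ bounds the error in the recession cone. Their algorithm alternates between a batch of scalarizations and a vertex enumeration. They report both counts in their examples and leave finite termination open.

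Finite methods for the recession cone are known when an interior direction of it is given, see~\cite{DL22} and~\cite[Remark 5.4]{W23}. If dual problems can be written explicitly, the dual of the recession cone can itself be computed as a convex projection~\cite{KU23}. Homogenization leads to a different error measure~\cite{DL23,DKL26}, and batch strategies for bounded problems are studied in~\cite{A26}. We know of no earlier trade-off between rounds and scalarizations for unbounded problems.

We determine this trade-off for $a\ge3$ and small $\delta$, in a model where $\cA$ is accessed only through convex programs. The recession cone need not be solid or pointed. With $k$ deterministic rounds, the worst-case number of scalarizations needed to approximate it has order
\[
\delta^{-e_k},\qquad e_k=\frac{a-2}{2\,(1-(2/a)^k)} ,
\]
with constants independent of $k$. One more round completes an $(\epsilon,\delta)$-solution. In particular two rounds always suffice, whereas deterministic use of the scalarizations of~\cite{KR23} needs at least $a-1$. The algorithms use a weighted sum with a norm penalty. They require a feasible point and a solver that returns a valid cut whenever this program is bounded with a margin (Assumption~\ref{ass}).

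As $k\to\infty$, the order tends to $\delta^{-(a-2)/2}$, the classical number of facets needed for a convex body of dimension $a-1$~\cite{Du74,BI75}. Deterministic algorithms reach this benchmark only after about $\log_{a/2}\log(1/\delta)$ rounds. Randomized algorithms have the same exponents $e_1,e_2,e_3$, but for $a\ge4$ they reach the benchmark in exactly four rounds. The reason is that a small random sample of programs reveals how far from the origin one must look to see almost all of the recession cone.

Several ingredients are borrowed. Sampling nearest points on a net is due to Dudley~\cite{Du74} and Bronshtein and Ivanov~\cite{BI75}. The sampling estimate is of the kind used by Clarkson~\cite{C95}. A similar gap between $\log\log$ deterministic rounds and constantly many randomized rounds is known for parallel selection~\cite{V75,Re85}. Similar schedules of accuracies occur in batched bandits~\cite{P16}, and adversaries against parallel convex optimization go back to~\cite{N94}.

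\section{Preliminaries}

Throughout, $a\ge3$ and $\rho:=2/a$. The norm is Euclidean and $B_r$ is the closed ball of radius $r$ around the origin. All constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $a$. The \emph{recession cone} of a closed convex set $X$ is $X_\infty$.

For a closed convex cone $C$, let $C^\circ$ be its polar cone, let $\Pi_C$ be the projection onto $C$, and put $\psi_C(w):=\|\Pi_Cw\|^2$. By Moreau's decomposition,
\begin{equation}\label{eq:moreau}
\sqrt{\psi_C(w)}=\dist(w,C^\circ)=\max\{w\T d: d\in C\cap B_1\}.
\end{equation}
The function $\psi_C$ is convex with gradient $2\Pi_C$. Cones are compared through the Hausdorff distance $\theta(C,\hat C):=d_H(C\cap B_1,\hat C\cap B_1)$. For $C\subseteq\hat C$ it equals $\max\{\dist(d,C):d\in\hat C\cap B_1\}$.

A subset of a set is \emph{$h$-dense} if every point of the set is within distance $h$ of it. Fix a finite $\frac18$-dense subset of the unit sphere of $\R^a$. Let $\Gamma$ consist of the unit vectors orthogonal to at least one of its elements. As $\Gamma$ is a finite union of spheres of dimension $a-2$, we can fix for each $\eta\in(0,1]$ a $\sqrt\eta/20$-dense subset $W(\eta)$ of $\Gamma$ with
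\[
|W(\eta)|=O(\eta^{-(a-2)/2}).
\]

\begin{lemma}\label{lem:net}
Let $C\subseteq\hat C$ be closed convex cones, $\theta=\theta(C,\hat C)$ and $\gamma=\psi_{\hat C}-\psi_C$.
\begin{enumerate}
\item On the unit sphere, $0\le\gamma\le\min\{1,2\theta\}$. The function $\sqrt\gamma$ is $1$-Lipschitz on $\R^a$.
\item If $\gamma\le2\eta$ on $W(\eta)$, then $\theta\le7\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The bounds follow from~\eqref{eq:moreau}. Since $\nabla\psi_{\hat C}$ is $2$-Lipschitz and $\psi_C$ is convex,
\[
0\le\gamma(w+h)\le\gamma(w)+\nabla\gamma(w)\T h+\|h\|^2 .
\]
Minimizing over $h$ gives Glaeser's inequality $\|\nabla\gamma\|^2\le4\gamma$. Hence $\gamma(w+h)\le(\sqrt{\gamma(w)}+\|h\|)^2$.

2. Let $\theta>0$ and let $d\in\hat C$ be a unit vector with $\dist(d,C)=\theta$. Then $d=\sqrt{1-\theta^2}\,e+\theta u$ with orthonormal $e,u$ and $u\in C^\circ$. Consider the arc $\cos\alpha\,e+\sin\alpha\,u$ for $\pi/3\le\alpha\le5\pi/12$, with endpoints $p,q$. For $\nu=(p-q)/\|p-q\|$ we have $\nu\T p=-\nu\T q=\sin(\pi/24)>1/8$. So the arc crosses the hyperplane orthogonal to any vector within $1/8$ of $\nu$, and therefore meets $\Gamma$.

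Thus some $w\in W(\eta)$ has the form $w=xe+yu+z$ with $z\perp e,u$ and
\[
0.2\le x\le0.55,\qquad y\ge0.8,\qquad\|z\|^2\le\eta/400 .
\]
By~\eqref{eq:moreau}, $\psi_{\hat C}(w)\ge(w\T d)^2$ and $\psi_C(w)\le\|w-yu\|^2=x^2+\|z\|^2$. Both $2xy$ and $y^2-x^2$ exceed $0.3$, and $\sqrt{1-\theta^2}+\theta\ge1$. Hence
\[
2\eta\ge\gamma(w)\ge2xy\,\theta\sqrt{1-\theta^2}+(y^2-x^2)\theta^2-\frac{\eta}{400}\ge0.3\,\theta-\frac\eta{400}.\qedhere
\]
\end{proof}

\section{Problem formulation and solution concepts}

Let $\X\subseteq\R^n$ be convex and $A\in\R^{a\times n}$. We consider the problem
\begin{equation}\label{P}\tag{P}
\text{compute }\ \cA=\cl\{Ax:x\in\X\}.
\end{equation}
A point $x^0\in\X$ is given. After a translation we may assume $Ax^0=0$, so $0\in\cA$. We write $\psi:=\psi_{\cA_\infty}$.

\begin{definition}[\cite{KR23}]\label{def:sol}
Finite sets $\emptyset\ne\bar X\subseteq\X$ and $\cY\subseteq\R^a$ form a \textbf{finite $(\epsilon,\delta)$-solution} of~\eqref{P} if
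\[
\theta(\cA_\infty,\cone\cY)\le\delta,\qquad\cA_\infty\subseteq\cone\cY,\qquad\cA\subseteq\conv A[\bar X]+\cone\cY+B_\epsilon .
\]
\end{definition}

In~\cite{KR23} the $\ell_1$-norm is used. Passing between the two norms changes $\epsilon$ and $\delta$ by factors depending only on $a$.

To state lower bounds we must specify what a scalarization can reveal. For this purpose take $A=I$ and a closed $\X=\cA$ containing $0$.

\begin{definition}\label{def:model}
A \textbf{query} consists of a closed proper convex function $g:\R^a\to\R\cup\{+\infty\}$ and a tolerance $\varepsilon\ge0$. Its \textbf{answer} contains the value $v=\inf_\cA g$. If $v$ is finite and $\{y\in\cA:g(y)\le v+\varepsilon\}$ is non-empty, the answer also contains the point of least norm in this set and the normal cone of $\cA$ at that point.

A \textbf{round} is a finite batch of queries, chosen from the answers of earlier rounds. An algorithm \textbf{approximates the cone} if it outputs a closed convex cone $\hat C$ with $\theta(\cA_\infty,\hat C)\le\delta$.
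\end{definition}

Let $N_k(\delta)$ be the least worst-case number of queries of a deterministic $k$-round algorithm that approximates the cone. A randomized algorithm is a probability distribution on deterministic ones. To avoid questions of measurability we take its support to be countable. Let $N_k^{\rm rand}(\delta)$ be the least worst-case expected number of queries of a randomized $k$-round algorithm that succeeds on each instance with probability at least $2/3$.

\begin{theorem}\label{thm:main}
There is $\delta_0=\delta_0(a)>0$ such that the following holds for all $0<\delta\le\delta_0$, $\epsilon>0$ and $k\ge1$.
\begin{enumerate}
\item $N_k(\delta)=\Theta(\delta^{-e_k})$.
\item $N^{\rm rand}_k(\delta)=\Theta(\delta^{-e_k})$ for $k\le3$.
\item $N^{\rm rand}_k(\delta)=\Theta(\delta^{-(a-2)/2})$ if $a\ge4$ and $k\ge4$, or if $a=3$ and $k\ge6$.
\item A finite $(\epsilon,\delta)$-solution can be computed deterministically in $k+1$ rounds, with $O(\delta^{-e_k})$ queries in the first $k$ of them. For deterministic algorithms this order is necessary, however large the last round is, and a single round never suffices for all problems.
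\end{enumerate}
\end{theorem}

The upper bounds are Theorems~\ref{thm:det}, \ref{thm:rand} and~\ref{thm:full}. They hold for arbitrary $\X$ and $A$ under Assumption~\ref{ass}, and the algorithms never err. The lower bounds are Theorems~\ref{thm:lowdet} and~\ref{thm:lowrand}.

Note that $e_k-(a-2)/2=\Theta(\rho^k)$. By part 1, $N_k(\delta)=O(\delta^{-(a-2)/2})$ holds exactly when $k\ge\log_{a/2}\log(1/\delta)-O(1)$. The exponent $e_k$ enters the proofs through the identity
\begin{equation}\label{eq:schedule}
h_{j-1}\,h_j^{-a/2}=\eta^{-e_k}\qquad\text{for } h_j=\eta^{(1-\rho^j)/(1-\rho^k)},\quad j=1,\dots,k .
\end{equation}

\section{Scalarizations of (P)}

The method of~\cite{KR23} uses three scalarizations:
\begin{itemize}
\item the \textbf{weighted sum} $P_1(w)$, which minimizes $w\T Ax$;
\item the \textbf{Pascoletti--Serafini scalarization} $P_2(v,d)$, which maximizes $\alpha$ subject to $Ax=v+\alpha d$;
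\item the \textbf{norm minimization} $P_3(z)$, which minimizes $\|Ax-z\|$.
\end{itemize}
We add the \textbf{penalized weighted sum}, for a unit vector $w$ and $t>0$:
\begin{equation}\tag{$P_4(w,t)$}
b(w,t):=\sup_{x\in\X}\ \bigl(w\T Ax-\sqrt t\,\|Ax\|\bigr).
\end{equation}
We call this program the \emph{test} $(w,t)$. A \emph{cut} is a pair $(\lambda,\beta)$ with $\lambda\T y\le\beta$ for all $y\in\cA$. It is a \emph{cut for the test} $(w,t)$ if also $\|\lambda-w\|^2\le t$. Such a cut is a feasible point of the dual problem together with a bound on its objective.

\begin{lemma}\label{lem:test}
\begin{enumerate}
\item If $(\lambda,\beta)$ is a cut for $(w,t)$, then $\psi(w)\le t$ and $b(w,t)\le\beta$.
\item If $t>\psi(w)$, then $w\T y-\sqrt t\|y\|$ has a maximizer $y^*$ on $\cA$, and some normal $\lambda$ of $\cA$ at $y^*$ gives a cut $(\lambda,\lambda\T y^*)$ for $(w,t)$.
\end{enumerate}
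\end{lemma}
\begin{proof}
1. We have $\lambda\in(\cA_\infty)^\circ$, so~\eqref{eq:moreau} gives the first claim. The second follows from $w\T y-\sqrt t\|y\|\le\lambda\T y$.

2. If $\{y\in\cA:w\T y\ge\sqrt t\|y\|\}$ were unbounded, some unit vector $d\in\cA_\infty$ would satisfy $w\T d\ge\sqrt t$. This contradicts~\eqref{eq:moreau}. So this set is compact, and it contains $0$. Hence a maximizer exists. By the optimality condition~\cite[Theorem 27.4]{R70}, $w-\sqrt t\,u$ is normal to $\cA$ at $y^*$ for some $u\in B_1$.
\end{proof}

\begin{lemma}\label{lem:far}
Let $R>0$, let $p$ be the point of $\cA$ nearest to $Rw$, and put $\lambda=w-p/R$. Then $(\lambda,\lambda\T p)$ is a cut, and $\|\lambda-w\|^2\le t+2b(w,t)/R$ for every $t>0$.
\end{lemma}
\begin{proof}
The vector $\lambda$ is normal to $\cA$ at $p$. As $0\in\cA$, we get $\lambda\T p\ge0$. For $q=\|p\|/R=\|\lambda-w\|$ this yields
\[
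q^2\le w\T p/R\le\sqrt t\,q+b(w,t)/R\le(t+q^2)/2+b(w,t)/R.\qedhere
\]
\end{proof}

From now on $0<\delta<1$ and $\tau:=\delta/8$. A test $(w,t)$ is \emph{safe} if $t\ge\psi(w)+\tau$.

\begin{assumption}\label{ass}
For each test, the solver returns either a cut for that test or nothing. It returns a cut whenever the test is safe. For a norm minimization it provides the nearest point of the closed image set, or a feasible point of any prescribed suboptimality, as requested.
\end{assumption}

By Lemma~\ref{lem:test}, the answers of Definition~\ref{def:model} supply all of this. The assumption allows shifted cuts and failure on tests that are barely bounded. As in~\cite{KR23}, every returned cut must be valid.

\section{Deterministic algorithm for the recession cone}

The algorithms maintain a finite set $\Lambda$ of cuts. It determines
\[
\hat C:=\{d:\lambda\T d\le0\text{ for all }(\lambda,\beta)\in\Lambda\}\supseteq\cA_\infty,\qquad\hat\psi:=\psi_{\hat C},\qquad\gamma:=\hat\psi-\psi .
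\]
The value $\hat\psi(w)$ is the squared distance from $w$ to the cone generated by the normals in $\Lambda$. It is found by non-negative least squares. The \emph{gap} $\gamma$ is unknown, and it can only decrease when cuts are added.

For $U,\eta>0$ define the \emph{ladder}
\[
\cL(w,U,\eta):=\{(w,\hat\psi(w)-i\eta): i\in\mathbb Z,\ 1\le i\le U/\eta\}.
\]
Members with a non-positive second entry are skipped and count as returning nothing.

\begin{alg}\label{alg:det}
Deterministic approximation of $\cA_\infty$.
\begin{description}
\item[Input] Number of rounds $k\ge1$ and accuracy $\eta\in[\tau,1)$.
\item[Initialization] Set $\Lambda:=\emptyset$ and $\eta_j:=\min\{1,2^{k-j}h_j\}$ for $j=0,\dots,k$, with $h_j$ as in~\eqref{eq:schedule}.
\item[Iteration] For $j=1,\dots,k$ with $\eta_j<1$, submit in one round the ladders $\cL(w,14\eta_{j-1},\eta_j)$ for all $w\in W(\eta_j)$. Add the returned cuts to $\Lambda$.
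\item[Output] $\Lambda$ and $\hat C$.
\end{description}
\end{alg}

\begin{lemma}\label{lem:ladder}
Let $\gamma(w)\le U$ and $\eta\ge\tau$. After the cuts returned for $\cL(w,U,\eta)$ are added, $\gamma(w)\le2\eta$.
\end{lemma}
\begin{proof}
Suppose $\gamma(w)>2\eta$ beforehand. Then the ladder contains a test with $\psi(w)+\eta\le t<\psi(w)+2\eta$. It is safe, and its cut gives $\hat\psi(w)\le t$.
\end{proof}

\begin{theorem}\label{thm:det}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:det} submits $O(\eta^{-e_k})$ tests in at most $k$ rounds. Its output satisfies $\cA_\infty\subseteq\hat C$ and $\theta(\cA_\infty,\hat C)\le7\eta$.
\end{theorem}
\begin{proof}
We show by induction that $\gamma\le14\eta_j$ on the unit sphere after iteration $j$. This is trivial if $\eta_j=1$. Otherwise Lemma~\ref{lem:ladder} gives $\gamma\le2\eta_j$ on $W(\eta_j)$. Lemma~\ref{lem:net} then gives $\theta(\cA_\infty,\hat C)\le7\eta_j$ and $\gamma\le14\eta_j$. Finally, $\eta_k=\eta$.

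Round $j$ has $O(\eta_{j-1}\eta_j^{-a/2})$ tests. By~\eqref{eq:schedule} this is $O(2^{-(k-j)(a/2-1)}\eta^{-e_k})$. The sum over $j$ is geometric, because $a\ge3$.
\end{proof}

\section{Randomized algorithm for the recession cone}

By Lemma~\ref{lem:far}, one norm minimization at a distant point replaces a whole ladder. The required distance depends on the finite values $b(w,t)$, which have no a priori bound. The next algorithm estimates this distance from a random sample. It then locates and repairs the weights for which the estimate was too small.

\begin{alg}\label{alg:rand}
Randomized approximation of $\cA_\infty$.
\begin{description}
\item[Input] A set $\Lambda$ of cuts and a number $U\ge\tau$ with $\gamma\le U$ on the unit sphere.
\item[Initialization] Set $W:=W(\tau)$, $m:=\lceil\tau^{-(a-2)/2}\rceil$ and $T:=\bigcup_{w\in W}\cL(w,U,\tau)$.
\item[Iteration] Each step is one round, after which its cuts are added to $\Lambda$.
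\begin{enumerate}
\item Submit $m$ independent uniform samples from $T$. Let $\beta^*$ be the maximum of $1$ and the offsets $\beta$ of the returned cuts.
\item With $R:=2\beta^*/\tau$, solve $P_3(Rw)$ for each $w\in W$ and form the cut of Lemma~\ref{lem:far}.
\item For every integer $i\ge0$ with $\tau_i:=4^i\tau\le1$ and every $w'\in W(\tau_i)$, submit the test $(w',\hat\psi(w')-\tau_i)$.
\item For $w\in W$, choose $w_i\in W(\tau_i)$ within $\sqrt{\tau_i}/20$ of $w$. Let $i(w)$ be the least $i$ such that $\tau_i>1$ or the level-$i$ test of $w_i$ returned nothing. Submit the ladders $\cL(w,3\tau_{i(w)},\tau)$ for all $w\in W$.
\end{enumerate}
\item[Output] $\Lambda$ and $\hat C$.
\end{description}
\end{alg}

\begin{lemma}\label{lem:rand}
Let $\gamma_2$ be the gap after Step 2.
\begin{enumerate}
\item $\mathbb E\sum_{w\in W}\gamma_2(w)/\tau=O(m+U/\tau)$.
\item $\gamma_2(w)\le3\tau_{i(w)}\le3\tau+14\gamma_2(w)$ for all $w\in W$.
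\end{enumerate}
\end{lemma}
\begin{proof}
1. Call a test in $T$ \emph{late} if it is safe and $b(w,t)>\beta^*$. Order the safe tests by decreasing value of $b$. By Lemma~\ref{lem:test}, the $i$-th one can be late only if none of the first $i$ was sampled. So the expected number of late tests is at most
\[
\sum_{i=1}^{|T|}(1-i/|T|)^m\le\frac{|T|}{m+1}=O(U/\tau).
\]

Let $l_w$ be the number of late tests with weight $w$. We claim $\gamma_2(w)\le(l_w+3)\tau$. This is clear unless the initial gap at $w$ exceeds $(l_w+3)\tau$. In that case $T$ contains $l_w+1$ tests $(w,t)$ with $\psi(w)+\tau\le t<\psi(w)+(l_w+2)\tau$. All are safe, so one of them has $b(w,t)\le\beta^*$. By Lemma~\ref{lem:far}, Step 2 yields $\hat\psi(w)\le t+\tau$, which proves the claim. Now sum over $w$ and use $|W|=O(m)$.

2. If the level-$i$ test of $w_i$ returns a cut, then $\gamma_2(w_i)\ge\tau_i$. If it returns nothing, then $\gamma_2(w_i)\le\tau_i+\tau\le2\tau_i$. Since $\sqrt{\gamma_2}$ is $1$-Lipschitz, the two cases give
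\[
\gamma_2(w)\ge(19/20)^2\tau_i\qquad\text{and}\qquad\gamma_2(w)\le(\sqrt2+1/20)^2\tau_i\le3\tau_i,
\]
respectively. The second case, or the bound $\gamma_2\le1$, proves the left inequality. The right one is trivial if $i(w)=0$. Otherwise it follows from the first case at level $i(w)-1$.
\end{proof}

\begin{theorem}\label{thm:rand}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:rand} always returns $\hat C\supseteq\cA_\infty$ with $\theta(\cA_\infty,\hat C)\le7\tau$. It solves $O(m+U/\tau)$ scalarizations in expectation. Consequently, $O(\delta^{-(a-2)/2})$ expected scalarizations suffice in four rounds if $a\ge4$, and in six rounds if $a=3$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:rand} and~\ref{lem:ladder}, Step 4 achieves $\gamma\le2\tau$ on $W(\tau)$. Lemma~\ref{lem:net} gives the accuracy. Steps 1 and 2 have $O(m)$ programs, and Step 3 has $\sum_i|W(\tau_i)|=O(m)$. Step 4 has at most $\sum_w3\tau_{i(w)}/\tau$ tests, and Lemma~\ref{lem:rand} bounds the expectation of this sum.

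For $a\ge4$, start with $\Lambda=\emptyset$ and $U=1$. Then $U/\tau\le m$. For $a=3$, first run Algorithm~\ref{alg:det} with $k=2$ and $\eta=\tau^{5/9}$. Since $e_2=9/10$, this costs $O(\tau^{-1/2})$. It permits $U=14\tau^{5/9}$, for which $U/\tau=O(m)$.
\end{proof}

\section{Algorithm for a general problem (P)}

One further round turns the cuts into a solution. We enlarge $\hat C$ slightly, so that it covers all of $\cA$ outside a known region. Inside that region we sample nearest points as in~\cite{Du74,BI75}.

\begin{alg}\label{alg:full}
Completion to a finite $(\epsilon,\delta)$-solution.
\begin{description}
\item[Input] Tolerance $\epsilon>0$ and cuts $(\lambda_i,\beta_i)$, $i=1,\dots,M$, with $\theta(\cA_\infty,\hat C)\le7\tau$.
\item[Initialization]\
\begin{enumerate}
\item Put $V:=\operatorname{span}\{\lambda_i\}$ and $\bar\lambda:=\sum_i\lambda_i$. Choose $\mu>0$ so small that
\[
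C':=\{d:(\lambda_i+\mu\bar\lambda)\T d\le0,\ i=1,\dots,M\}
\]
satisfies $\theta(\hat C,C')\le\tau$.
\item Put $\bar\beta:=\max_i\beta_i$. Choose $R\ge\epsilon$ such that every $y\in V$ with $|\lambda_i\T y|\le(M+1/\mu)\bar\beta$ for all $i$ lies in $B_R$.
\item Choose a $\sqrt{2\epsilon R}$-dense subset $Z$ of the sphere of radius $2R$ in $V$, with $|Z|=O((R/\epsilon)^{(a-1)/2})$.
\end{enumerate}
\item[Finalization] In one round, find for each $z\in Z$ a point $x^z\in\X$ that minimizes $\|\Pi_VAx-z\|^2$ up to $\epsilon^2/4$.
\item[Output] $\bar X:=\{x^0\}\cup\{x^z:z\in Z\}$ and a finite set $\cY$ generating $C'$.
\end{description}
\end{alg}

If $V=\{0\}$, then $C'=\R^a$ and the round is omitted.

\begin{theorem}\label{thm:full}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:full} returns a finite $(\epsilon,\delta)$-solution of~\eqref{P}. After Algorithm~\ref{alg:det} with $\eta=\tau$, it solves every problem in $k+1$ rounds in total, and so in two rounds for $k=1$.
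\end{theorem}
\begin{proof}
Clearly $\hat C\subseteq C'$. Every unit vector $d\in C'$ satisfies $\lambda_i\T d\le\mu\|\bar\lambda\|$ for all $i$. By compactness, $\theta(\hat C,C')\to0$ as $\mu\to0$, so $\mu$ can be chosen as required. Then $\cA_\infty\subseteq C'$ and $\theta(\cA_\infty,C')\le8\tau=\delta$.

Let $K=\cl\Pi_V\cA$. All points of $K$ satisfy the cuts. If $y\in K\setminus C'$, then $(\lambda_i+\mu\bar\lambda)\T y>0$ for some $i$, and hence $\bar\lambda\T y>-\bar\beta/\mu$. For every $j$ this gives
\[
\bar\beta\ge\lambda_j\T y=\bar\lambda\T y-\sum_{l\ne j}\lambda_l\T y\ge-(M+1/\mu)\bar\beta .
\]
Therefore $K\setminus C'\subseteq B_R$.

The set $\conv A[\bar X]+C'+B_\epsilon$ is closed and convex, and $(C')^\circ\subseteq V$. So it suffices to show
\[
\sup_{y\in K}u\T y\le\max_{x\in\bar X}u\T Ax+\epsilon\qquad\text{for all unit vectors }u\in(C')^\circ .
\]
If the supremum is $0$, use $x^0$. Otherwise it is attained at some $p\in K\cap B_R$, because points with $u\T y>0$ lie outside $C'$.

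Choose $r\ge R$ with $\|p+ru\|=2R$, and $z=p+ru+\xi\in Z$ with $\|\xi\|^2\le2\epsilon R$. Let $p'$ be the point of $K$ nearest to $z$. From $(z-p')\T(p-p')\le0$ we obtain
\[
r\,u\T(p-p')\le-\|p-p'\|^2-\xi\T(p-p')\le\|\xi\|^2/4 .
\]
Thus $u\T(p-p')\le\epsilon/2$. Every $y\in K$ satisfies $\|y-p'\|^2\le\|y-z\|^2-\|p'-z\|^2$, so $\|\Pi_VAx^z-p'\|\le\epsilon/2$. Adding the two estimates completes the proof.
\end{proof}

\begin{remark}
The radius $R$ depends on the instance and on the cuts. It cannot be bounded in terms of $a$, $\epsilon$ and $\delta$ alone, as large balls show. After Algorithm~\ref{alg:rand} with $a\ge4$, the whole problem is solved in five rounds.
\end{remark}

\section{Lower bounds}

Write $y=(y',y_a)\in\R^{a-1}\times\R$. Let $S$ be the unit sphere of $\R^{a-1}$, and let $\bar z:=z/\|z\|$. The cap $S(u,h):=\{u'\in S:\|u'-u\|\le h\}$ has normalized measure $\Theta(h^{a-2})$ for $h\le2$.

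A \emph{constraint} is a pair $(u,r)\in S\times[1,2]$. Its functional $\ell_{u,r}(y):=u\T y'-ry_a$ has norm at most $\sqrt5$. For a compact set $F$ of constraints put
\begin{align*}
K(F)&:=\{z\in\R^{a-1}:u\T z\le r\text{ for all }(u,r)\in F\},\\
H(F,\beta)&:=\{y\in\R^a:\ell_{u,r}(y)\le\beta\text{ for all }(u,r)\in F\}.
\end{align*}
Let $Q(r):=H(S\times\{r\},1)$. A set $Q$ is \emph{admissible} if it is the intersection of some $Q(r)$ with finitely many sets $H(F,\beta)$, $\beta\ge1$. Its \emph{section} $K$ is the intersection of $B_r$ with the corresponding sets $K(F)$. Then $B_1\subseteq K\subseteq B_2$ and $Q_\infty=\cone(K\times\{1\})$. This cone is solid and pointed, and $Q$ lies in a translate of it.

We use two elementary facts. First, for $u\in S$ and $r\ge1$,
\begin{equation}\label{eq:angle}
u\T z\ge r\ \text{ and }\ \|z\|\le r+\eta\quad\Longrightarrow\quad\|\bar z-u\|\le\sqrt{2\eta}.
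\end{equation}
Second, suppose that the section of $Q$ contains $(r+20\delta)u$, while the section of $Q'$ lies in $\{z:u\T z\le r\}$. Then $\theta(Q_\infty,Q'_\infty)\ge4\delta$, so no output is correct for both sets. We call such sets \emph{incompatible}.

Consider a query with function $g$; we denote the query by $g$ as well. Let $D_g$ be the closed convex set of all $z$ for which $(z,1)$ is a direction of recession of $g$. Along such a direction $g$ is non-increasing~\cite[Theorem 8.6]{R70}. We say that $g$ \emph{detects} $F$ on $Q$ if $D_g\cap K$ is non-empty and disjoint from $\interior K(F)$. The \emph{marked points} of $g$ on $Q$ are the point in its answer and one minimizer, as far as these exist.

\begin{lemma}\label{lem:hide}
Let $Q$ be admissible with section $K$.
\begin{enumerate}
\item Suppose that $g$ does not detect $F$ on $Q$ and that its marked points lie in $\interior H(F,\beta)$. Then its answers on $Q$ and on $Q\cap H(F,\beta)$ agree. The condition on the marked points holds for all $\beta$ above a bound independent of $F$.
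\item Suppose that $D_g\cap K\subseteq\interior K(F)$. Then, for all sufficiently large $\beta$ and every $F'$, the answers on $Q\cap H(F',\beta)$ and on $Q\cap H(F\cup F',\beta)$ agree.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $g(y^0)<\infty$ for some $y^0\in Q$. Note that $H(F,\beta)\supseteq B_{\beta/\sqrt5}$ for every $F$.

1. It suffices to show that the optimal values agree. Indeed, the set of $\varepsilon$-optimal points then shrinks but keeps its point of least norm, and the two feasible sets coincide near that point.

If the infimum on $Q$ is attained, the values agree because a minimizer is marked. Otherwise $g$ and $Q$ have a common direction of recession~\cite[Theorem 27.3]{R70}, so $D_g\cap K\ne\emptyset$. Since $g$ does not detect $F$, there is $z\in D_g\cap K\cap\interior K(F)$. For each $y\in Q$ and large $s$, the point $y+s(z,1)$ lies in $Q\cap H(F,\beta)$, and its value is at most $g(y)$.

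2. Let $L=\{y\in Q:g(y)\le g(y^0)+\varepsilon\}$. The continuous sublinear function $\max_{(u,r)\in F}\ell_{u,r}$ is negative on $L_\infty\setminus\{0\}$, so it is bounded above on $L$. Take $\beta$ larger than this bound and larger than $\sqrt5\|y^0\|$. Then $y^0$ is feasible for both problems, so all their $\varepsilon$-optimal points lie in $L$. On $L$ the constraints in $F$ hold strictly.
\end{proof}

\subsection{Deterministic algorithms}

\begin{theorem}\label{thm:lowdet}
Let $0<\delta<1/20$ and $k\ge1$.
\begin{enumerate}
\item A deterministic $k$-round algorithm that approximates the cone makes $\Omega(\delta^{-e_k})$ queries on some admissible set.
\item A deterministic $(k+1)$-round algorithm that computes finite $(\epsilon,\delta)$-solutions makes $\Omega(\delta^{-e_k})$ queries in its first $k$ rounds on some admissible set. No such algorithm with a single round exists.
\end{enumerate}
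\end{theorem}
\begin{proof}
Put $\eta_j=(20\delta)^{(1-\rho^j)/(1-\rho^k)}$, $t_0=1$ and $Q_0=Q(2)$. We construct nested admissible sets $Q_j$ with sections $K_j$, and nested intervals $[t_j,t_j+\eta_j]$, with the following property.
\begin{quote}
$(*)$ For every query $g$ of the first $j$ rounds on $Q_j$, the set $D_g\cap K_j$ is empty or contains a point of norm less than $t_j$.
\end{quote}

Given $Q_{j-1}$, let $n_j$ be the number of queries that the algorithm makes on it in round $j$. For such a query, let $z_g$ be the point of least norm in $D_g\cap K_{j-1}$, if this set is non-empty. For a value $t$, call $g$ \emph{critical} if $t<\|z_g\|\le t+\eta_j$. If $t$ is uniform in $[t_{j-1},t_{j-1}+\eta_{j-1}-\eta_j]$, then $g$ is critical with probability at most
\[
\min\{1,\eta_j/(\eta_{j-1}-\eta_j)\}\le2\eta_j/\eta_{j-1}.
\]
So we can choose $t_j$ in this interval, different from all $\|z_g\|$, with at most $2n_j\eta_j/\eta_{j-1}$ critical queries. Set
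\[
F_j=\bigl(S\times\{t_j+\eta_j\}\bigr)\cup\{(\bar z_g,t_j):g\text{ critical}\},\qquad Q_j=Q_{j-1}\cap H(F_j,\beta_j).
\]
All constraints in $F_j$ have $r\ge t_j\ge t_{j-1}$. Hence queries of earlier rounds keep property $(*)$ and do not detect $F_j$. By Lemma~\ref{lem:hide}, their answers are unchanged for large $\beta_j$, so round $j$ consists of the same queries on $Q_j$.

These queries also satisfy $(*)$. If $\|z_g\|<t_j$, then $z_g\in K_j$. If $\|z_g\|>t_j+\eta_j$, then $D_g\cap K_j=\emptyset$. If $g$ is critical, then $\bar z_g\T z\ge\|z_g\|>t_j$ for all $z\in D_g\cap K_{j-1}$, and again $D_g\cap K_j=\emptyset$.

Let $S_0=\{u\in S:(t_k+\eta_k)u\in K_k\}$. By~\eqref{eq:angle}, each critical query of round $j$ excludes from $S_0$ at most a cap of radius $\sqrt{2\eta_j}$. By~\eqref{eq:schedule}, the measure of $S\setminus S_0$ is therefore
\[
O\Bigl(\sum_jn_j\,\eta_j^{a/2}/\eta_{j-1}\Bigr)=O\Bigl(\delta^{e_k}\sum_jn_j\Bigr).
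\]
Suppose that $\sum_jn_j\le c\,\delta^{-e_k}$ for a small enough constant $c$. Then $S_0$ has measure at least $1/2$. Put
\[
Q^\beta=Q_k\cap H(S\times\{t_k\},\beta).
\]
By $(*)$ and Lemma~\ref{lem:hide}, the first $k$ rounds have the same answers on $Q_k$ and on $Q^\beta$ for all large $\beta$. These two sets are incompatible, which proves part 1.

For part 2 we also allow $k=0$, with $\eta_0=\beta_0=1$ and $S_0=S$. For large $\beta$, the queries of all $k+1$ rounds on $Q^\beta$ do not depend on $\beta$. Let $n$ be their number. Choose $\kappa\in(0,1/8)$ so small that $2n$ caps of radius $4\sqrt\kappa$ cannot cover $S_0$, and put $r=t_k+\eta_k/2$.

Averaging two defining inequalities of $Q^\beta$ gives $\|y'\|-ry_a\le(\beta+\beta_k)/2$ on $Q^\beta$. Also $y_a\ge-1$ there. Suppose that $y\in Q^\beta$ satisfies $\ell_{u,r}(y)\ge(1/2-\kappa)\beta$. For large $\beta$ it follows that
\[
\|y'\|-u\T y'\le2\kappa\beta\qquad\text{and}\qquad\|y'\|\ge\beta/4,
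\]
so $y'/\|y'\|$ is within $4\sqrt\kappa$ of $u$. Hence there is $u\in S_0$ such that all marked points satisfy $\ell_{u,r}<(1/2-\kappa)\beta$. No query detects $\{(u,r)\}$ on $Q^\beta$, whose section lies in $B_{t_k}$. By Lemma~\ref{lem:hide}, the algorithm gives the same output $(\bar X,\cY)$ on $Q^\beta$ and on $Q^\beta\cap H(\{(u,r)\},(1/2-\kappa)\beta)$. Feasibility of $\bar X$ for the second set gives $\ell_{u,r}\le(1/2-\kappa)\beta$ on $\bar X$.

Every $d\in(Q^\beta)_\infty$ satisfies $\ell_{u,r}(d)\le-\eta_k\|d\|/(2\sqrt5)$. Since $\eta_k\ge20\delta$, it follows that $\ell_{u,r}\le0$ on any cone within distance $\delta$ of $(Q^\beta)_\infty$. Thus $\ell_{u,r}\le(1/2-\kappa)\beta+\sqrt5\,\epsilon$ on $\conv\bar X+\cone\cY+B_\epsilon$. But
\[
y^*=\frac{\beta}{\eta_k}\bigl((t_k+\eta_k)u,1\bigr)
\]
belongs to $Q^\beta$ and has $\ell_{u,r}(y^*)=\beta/2$. For large $\beta$ this contradicts Definition~\ref{def:sol}.
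\end{proof}

The penalized weighted sum cannot simply be dropped.

\begin{theorem}\label{thm:classical}
Let $\delta<1/2$. A deterministic algorithm that approximates the cone using only $P_1$, $P_2$ and $P_3$ needs at least $a-1$ rounds on some polyhedron, however many queries it makes.
\end{theorem}
\begin{proof}
Suppose that $k\le a-2$ rounds are used. For $j\le k+1$ we construct
\[
Q_j=\{y:|\lambda_i\T y|\le\beta_i,\ i\le j\},\qquad V_j=\operatorname{span}\{\lambda_1,\dots,\lambda_j\},
\]
starting from $Q_0=\R^a$. Given the queries of round $j$ on $Q_{j-1}$ (none if $j=k+1$), choose $\lambda_j\notin V_{j-1}$ such that
\begin{itemize}
\item $\lambda_j\T d\ne0$ for each direction $d$ of a problem $P_2$ in round $j$, and
\item $\lambda_j\notin V_{j-1}+\R w$ for each weight $w$ submitted so far.
\end{itemize}
This excludes finitely many proper subspaces, because $j\le a-1$.

On $Q_j$, each query of round $j$ is infeasible, or attains its optimum, or is a weighted sum with $w\notin V_j$. In the last case $w$ stays outside all later $V_i$, so the problem stays unbounded. The other answers are preserved by taking each later $\beta_i$ so large that the marked points are interior to the new slab. Hence all answers agree on $Q_k$ and $Q_{k+1}$. Their recession cones are $V_k^\perp$ and $V_{k+1}^\perp$, which are at distance $1$.
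\end{proof}

\subsection{Randomized algorithms}

\begin{theorem}\label{thm:lowrand}
For $0<\delta\le\delta_0(a)$ we have $N_k^{\rm rand}(\delta)=\Omega(\delta^{-(a-2)/2})$ for all $k$, and $N_k^{\rm rand}(\delta)=\Omega(\delta^{-e_k})$ for $k\le3$.
\end{theorem}
\begin{proof}
Let the algorithm make at most $N$ queries in expectation on every instance. Call the deterministic algorithms in its support \emph{seeds}, and fix a finite set $\Sigma$ of seeds of probability at least $0.9$. A correct algorithm must receive different answers on two incompatible sets with probability at least $1/3$. In this proof $z_g$ is the point of least norm in $D_g$, if $D_g\ne\emptyset$. All hidden parameters below take finitely many values and are independent of the seed.

\emph{Any number of rounds.} Let $\eta=20\delta$. Choose $u$ uniformly from $\Omega(\eta^{-(a-2)/2})$ points of $S$ with mutual distances at least $3\sqrt\eta$, and put $F=\{(u,2-\eta)\}$. If $g$ detects $F$ on $Q(2)$, then $\|\bar z_g-u\|\le\sqrt{2\eta}$ by~\eqref{eq:angle}. For each $g$ this holds for at most one $u$. Choose $\beta$ large enough for all seeds in $\Sigma$. By Lemma~\ref{lem:hide}, the incompatible sets $Q(2)$ and $Q(2)\cap H(F,\beta)$ are distinguished with probability at most $0.1+O(N\eta^{(a-2)/2})$. This proves the first bound.

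\emph{Three rounds: the instances.} Let $\eta_0=1$, $\eta_3=20\delta$ and $\eta_j\le10^{-4}\eta_{j-1}$ for $j=1,2,3$. Let $U_1$ be a maximal subset of $S$ with mutual distances at least $20\sqrt{\eta_1}$. For $j=2,3$ and each $u\in U_{j-1}$, take a maximal subset of $S(u,\sqrt{\eta_{j-1}})$ with mutual distances at least $20\sqrt{\eta_j}$, using congruent subsets for all $u$. Call its points the children of $u$, and let $U_j$ be the set of all these children. Points of $U_j$ are at least $20\sqrt{\eta_j}$ apart, and $|U_j|=\Omega(\eta_j^{-(a-2)/2})$. Choose $u_3\in U_3$ uniformly. Its ancestors $u_2$ and $u_1$ are then uniform in $U_2$ and $U_1$.

Choose independent uniform offsets
\begin{gather*}
s_0\in\eta_1\mathbb Z\cap[0,1/2],\qquad s_2\in\eta_3\mathbb Z\cap[0,\eta_2/2],\\
s_1(u)\in\eta_2\mathbb Z\cap[0,\eta_1/2]\quad\text{for each }u\in U_1 .
\end{gather*}
Put $r_0=2-s_0$, $r_1=r_0-s_1(u_1)$, $r_2=r_1-s_2$ and $r_3=r_2-\eta_3$. Then $r_{j-1}-\eta_j\le r_3$ for $j=1,2,3$. Define
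\begin{align*}
F_1&=\bigcup_{u\in U_1}S(u,5\sqrt{\eta_1})\times\{r_0-s_1(u)\},\\
F_2&=S(u_2,5\sqrt{\eta_2})\times\{r_2\},\qquad F_3=\{(u_3,r_3)\}.
\end{align*}
Let $Q_0=Q(r_0)$ and $Q_j=Q_{j-1}\cap H(F_j,\beta_j)$, with sections $K_j$. The numbers $\beta_1,\beta_2,\beta_3$ are fixed in this order, each large enough for all seeds in $\Sigma$ and all values of the hidden parameters in the applications of Lemma~\ref{lem:hide} below.

By~\eqref{eq:angle}, the constraints at one site of $U_1$ do not cut $B_{r_0}$ over the cap of another site. Hence, for $j=1,2$,
\begin{equation}\label{eq:sector}
\text{if }\|\bar z-u_j\|\le5\sqrt{\eta_j},\text{ then }\quad z\in K_j\iff\|z\|\le r_j .
\end{equation}
In particular $r_2u_3\in K_2$, so $Q_2$ and $Q_3$ are incompatible. Put
\[
Z_j=\{z:r_{j-1}-\eta_j\le\|z\|\le r_{j-1},\ \|\bar z-u_j\|\le9\sqrt{\eta_j}\},\qquad j=1,2,3 .
\]
These sets satisfy $Z_3\subseteq Z_2\subseteq Z_1$.

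\emph{Detection.} We claim that for $j=2,3$, a query that detects $F_j$ on $Q_{j-1}$ has $z_g\in Z_j$. Let $z$ be the point of least norm in $D_g\cap K_{j-1}$. Then $u\T z\ge r_j\ge r_3$ for some $(u,r_j)\in F_j$.

Since $\|z\|\le r_0\le r_3+\eta_1$, fact~\eqref{eq:angle} gives $\|\bar z-u\|\le\sqrt{2\eta_1}$. So $\|\bar z-u_1\|<5\sqrt{\eta_1}$, and~\eqref{eq:sector} gives $\|z\|\le r_1\le r_3+\eta_2$. This in turn gives $\|\bar z-u\|\le\sqrt{2\eta_2}$. For $j=2$ we conclude that $z\in Z_2$. For $j=3$ one more such step gives $\|z\|\le r_2$ and $\|\bar z-u_3\|\le\sqrt{2\eta_3}$, so $z\in Z_3$.

By~\eqref{eq:sector}, $K_{j-1}$ coincides near $z$ with a ball centered at the origin. Thus $z$ is a local, and hence global, minimizer of the norm on $D_g$. This proves the claim.

Run the algorithm on $Q_1$. Let $E_j$ be the event that some query of round $j$ has $z_g\in Z_j$. Suppose that the seed is in $\Sigma$ and that none of $E_1,E_2,E_3$ occurs. Then no query of rounds 1 and 2 detects $F_2$ on $Q_1$. By Lemma~\ref{lem:hide}, all three rounds consist of the same queries on $Q_2$. None of these detects $F_3$ on $Q_2$, so $Q_2$ and $Q_3$ are not distinguished. It remains to bound the probabilities of the three events.

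\emph{Round 1.} Its queries depend only on the seed. A fixed point lies in $Z_1$ for at most one $u_1$ and at most two values of $s_0$. So $\Pr(E_1)=O(n_1\eta_1^{a/2})$, where $n_j$ denotes the expected size of round $j$ in the run on $Q_1$.

\emph{Round 2.} Say that a first-round query \emph{touches} $u\in U_1$ if $r_0-\eta_1\le\|z_g\|\le r_0$ and $\|\bar z_g-u\|\le9\sqrt{\eta_1}$. We show that its answer on $Q_1$ depends only on $r_0$ and on the offset of the site it touches, if any.

If $D_g=\emptyset$ or $\|z_g\|\notin[r_0-\eta_1,r_0]$, then $g$ does not detect $F_1$ on $Q_0$, and part 1 of Lemma~\ref{lem:hide} applies. Otherwise, by~\eqref{eq:angle}, all points of $D_g\cap B_{r_0}$ have directions within $\sqrt{2\eta_1}$ of $\bar z_g$. Since $5+2\sqrt2<9$, a second use of~\eqref{eq:angle} shows that these points strictly satisfy the constraints at all sites not touched by $g$. Part 2 of Lemma~\ref{lem:hide} then removes those constraints.

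Now condition on a seed in $\Sigma$, on $s_0$, and on the offsets of all touched sites. This fixes the queries of round 2, and leaves $u_2$ and the other offsets independent and uniform. Outside $E_1$, the site $u_1$ is untouched. A fixed point lies in $Z_2$ for at most one $u_2$ and at most two values of $s_1(u_1)$. So $E_2\setminus E_1$ occurs together with a seed in $\Sigma$ with probability $O(n_2\eta_2^{a/2}/\eta_1)$.

\emph{Round 3.} Condition on the seed and on $Q_1$. This fixes all queries, while $u_3$ and $s_2$ remain independent and uniform. As before, $\Pr(E_3)=O(n_3\eta_3^{a/2}/\eta_2)$.

The three probabilities must add up to at least $1/3-0.1$. Therefore
\[
\sum_{j=1}^3n_j\,\eta_j^{a/2}/\eta_{j-1}=\Omega(1),\qquad n_1+n_2+n_3\le N .
\]
For $k=3$, choose $\eta_j=(20\delta)^{(1-\rho^j)/(1-\rho^3)}$ and apply~\eqref{eq:schedule}. For $k=2$, regard the first round as empty and choose $\eta_1=10^{-4}$ and $\eta_2=(20\delta)^{1/(1+\rho)}$. For $k=1$, regard the first two rounds as empty and choose $\eta_1=10^{-4}$ and $\eta_2=10^{-8}$. These choices are permitted for small $\delta$, and each gives $N=\Omega(\delta^{-e_k})$.
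\end{proof}

\section{Examples}

\begin{example}
Consider the tube $\cA=\{y:\dist(y,\R d)\le1\}$ with an unknown unit vector $d$. A three-dimensional tube appears among the examples of~\cite{KR23}. A weighted sum is bounded only if $w\perp d$, and $P_2$ is unbounded only in the directions $\pm d$. A first round of such problems therefore meets neither case for almost every $d$.

In contrast, $\psi(w)=(w\T d)^2$, so every test with $t>(w\T d)^2$ is bounded. Algorithm~\ref{alg:det} with $k=1$ and $\eta=\tau$ returns $\hat C\supseteq\R d$ with $\theta(\R d,\hat C)<1$. Any convex cone strictly containing $\R d$ contains a unit vector orthogonal to $d$. So $\hat C=\R d$, and one round finds the lineality space exactly.
\end{example}

\begin{example}
The table lists the exponent of $1/\delta$ in Theorem~\ref{thm:main} for two dimensions.
\begin{center}
\begin{tabular}{l|ccccc}
rounds $k$ & 1 & 2 & 3 & 4 & 5\\\hline
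$a=4$, deterministic & $2$ & $4/3$ & $8/7$ & $16/15$ & $32/31$\\
$a=4$, randomized & $2$ & $4/3$ & $8/7$ & $1$ & $1$\\
$a=6$, deterministic & $3$ & $9/4$ & $27/13$ & $81/40$ & $243/121$\\
$a=6$, randomized & $3$ & $9/4$ & $27/13$ & $2$ & $2$
\end{tabular}
\end{center}
\end{example}

\section{Conclusions}

Under Assumption~\ref{ass}, every convex projection in dimension $a\ge3$ can be solved in two rounds, whatever the tolerances and the shape of its recession cone. Further rounds reduce the work spent on the recession cone by at most a factor of order $1/\delta$. Theorem~\ref{thm:main} determines the worst-case reduction up to constants for every number of deterministic rounds. For $a\ge4$ it does so for every number of randomized rounds as well, and there the full reduction is reached at the fourth round.

The bounds count scalarizations rather than arithmetic operations. The lower bounds concern black-box access and do not exclude faster methods that use an algebraic description of $\X$. We have not determined the randomized exponents for $a=3$ and $k\in\{4,5\}$. Our algorithms also differ from those of~\cite{KR23}, and we make no claim about the termination of the latter.

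\begin{thebibliography}{99}
\bibitem{A26} M.~Alshahrani. On parallel and batch-cutting strategies for norm-minimization-based convex vector optimization. arXiv:2606.05617, 2026.
\bibitem{BI75} E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16, 1975.
\bibitem{C95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{D22} D.~D\"orfler. On the approximation of unbounded convex sets by polyhedra. arXiv:2207.06750, 2022.
\bibitem{DKL26} D.~D\"orfler, R.~K\"ohler and A.~L\"ohne. A solution concept for convex vector optimization problems based on a user-defined region of interest. arXiv:2603.26305, 2026.
\bibitem{DL22} D.~D\"orfler and A.~L\"ohne. A polyhedral approximation algorithm for recession cones of spectrahedral shadows. arXiv:2206.15172, 2022.
\bibitem{DL23} D.~D\"orfler and A.~L\"ohne. Polyhedral approximation of spectrahedral shadows via homogenization. arXiv:2305.16909, 2023.
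\bibitem{Du74} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.
\bibitem{KR22} G.~Kov\'a\v{c}ov\'a and B.~Rudloff. Convex projection and convex multi-objective optimization. arXiv:2103.04076, 2021.
\bibitem{KR23} G.~Kov\'a\v{c}ov\'a and B.~Rudloff. Approximations of unbounded convex projections and unbounded convex sets. arXiv:2310.11403, 2023.
\bibitem{KU23} G.~Kov\'a\v{c}ov\'a and F.~Ulus. Computing the recession cone of a convex upper image via convex projection. arXiv:2304.02081, 2023.
\bibitem{LW16} A.~L\"ohne and B.~Wei{\ss}ing. Equivalence between polyhedral projection, multiple objective linear programming and vector linear programming. \emph{Math. Methods Oper. Res.} 84, 2016.
\bibitem{N94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity} 10, 1994.
\bibitem{P16} V.~Perchet, P.~Rigollet, S.~Chassang and E.~Snowberg. Batched bandit problems. \emph{Ann. Statist.} 44, 2016.
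\bibitem{Re85} R.~Reischuk. Probabilistic parallel algorithms for sorting and selection. \emph{SIAM J. Comput.} 14, 1985.
\bibitem{R70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{V75} L.~G. Valiant. Parallelism in comparison problems. \emph{SIAM J. Comput.} 4, 1975.
\bibitem{W23} A.~Wagner, F.~Ulus, B.~Rudloff, G.~Kov\'a\v{c}ov\'a and N.~Hey. Algorithms to solve unbounded convex vector optimization problems. arXiv:2207.03200, 2022.
\end{thebibliography}
\end{document}
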